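# Mean Field Games with Enhanced Entropy: Uniqueness, and Existence beyond the Linear-Quadratic Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Xu and Zariphopoulou introduced mean field games (MFGs) regularized by both Shannon entropy and cross-entropy, and constructed one Nash equilibrium of a scalar linear-quadratic game. We strengthen their theorem in two directions. For a class of linear-quadratic games in any dimension, we give a necessary and sufficient condition for existence and prove uniqueness among all admissible randomized policies. In particular, their equilibrium is the only one. For nonlinear games with compact action space, smooth bounded data, and controlled drift and nondegenerate diffusion, we prove that a smooth equilibrium exists for every dimension, horizon and pair of temperatures. An example shows that with unbounded data the cross-entropy can destroy existence at an explicit threshold.

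## 1 Introduction

An agent who learns by trial and error has to explore. In a large population she is uncertain about the other agents as well as about the environment, and she can be rewarded separately for exploring each.

**Entropy regularization.** Wang, Zariphopoulou and Zhou [16] modeled exploration in continuous time by randomized policies with a Shannon entropy reward. Guo, Xu and Zariphopoulou [8] carried this model to MFGs and added a cross-entropy reward against the policy of the population. They call the sum the *enhanced entropy*. They formulate a general nonlinear game and solve a scalar linear-quadratic (LQ) instance through a Gaussian ansatz. Their work leaves open whether that instance has other Nash equilibria (NE), and whether the nonlinear game has any.

The later results known to us do not include the cross-entropy. Firoozi and Jaimungal [6] treat multivariate LQ games with uncontrolled diffusion. Liu [14] treats scalar heterogeneous LQ games with controlled diffusion and gives conditions for a unique fixed point. Bayraktar, Wang, Yu and Zhang [2] prove existence for nonlinear, possibly time-inconsistent games in which only the drift is controlled.

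**The difficulty with cross-entropy.** The cross-entropy involves the logarithm of the conditional density of actions given states. It is therefore not continuous under weak convergence of the state-action law. When the diffusion is controlled, it also feeds an average of the Hessian of the value function back into the Hamilton–Jacobi–Bellman (HJB) equation at the same instant. This term is of top order, is not small, and has no evident regularity in time.

**Our work.**

- For multidimensional LQ games, an NE exists if and only if a modified Riccati equation is solvable, and it is then unique (Theorem 1). Competing equilibria are not assumed to be Gaussian, or even continuous.
- For nonlinear games with controlled diffusion, an NE exists without any smallness, monotonicity or convexity assumption (Theorem 2). The main step is a sublinear bound on the time variation of the cross-entropy term (Lemma 4).

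**Additional related works.** Existence for MFGs with controlled diffusion and interaction through the states is studied in [4, 9, 13], so the new content of Theorem 2 is the cross-entropy. Zaman et al. [17] show that equilibria of discrete-time regularized LQ games with finitely many players are linear Gaussian. Exploratory HJB equations are analyzed in [15].

Our LQ proof uses the maximum-entropy property of Gaussian laws and a performance difference identity of the kind used in [7]. Lemma 4 builds on Evans' adjoint method [5], and on the use of finitely many pure second derivatives that is familiar from the Evans–Krylov theorem.

**Organization.** Section 2 defines the game. Section 3 states, discusses and proves the results. Section 4 gives the example.

## 2 Mathematical Formulation

We use the model of [8] in dimension $d$. As in the theorems of [8], the actions of the population enter only through the cross-entropy.

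**Controlled state process with randomized policies.** The action space $U\subset\mathbb R^k$ is closed and has positive Lebesgue measure. The initial law $\nu$ on $\mathbb R^d$ has a density and a finite second moment. A *policy* is a Borel function $\pi_t(u;x)$ that is, for each $(t,x)$, a probability density on $U$ with finite second moment. Given a flow $\mu=(\mu_t)_{t\le T}$ with bounded second moments, write
$$f^\pi(t,x)=\int_U f(t,x,\mu_t,u)\,\pi_t(u;x)\,du .$$
For a drift $b$ and a covariance matrix $a$, the state solves
$$dX_t=b^\pi(t,X_t)\,dt+a^\pi(t,X_t)^{1/2}\,dW_t,\qquad X_0=\xi\sim\nu. \tag{2.1}$$

**Game payoff with entropy regularization.** The temperatures are $\lambda=\lambda_{SE}>0$ and $\beta=\lambda_{CE}\ge0$. Put
$$\rho=\beta/\lambda,\qquad \theta=\beta/(\lambda+\beta).$$
For a population policy $\alpha$, let
$$\ell_t(u)=\int\ln\alpha_t(u;x)\,\mu_t(dx).$$
If $\beta>0$, this integral is required to converge absolutely for a.e. $(t,u)$. If $\beta=0$, all terms containing $\ell$ are dropped. The payoff is
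$$J(\pi\,|\,\mu,\alpha)=\mathbb E\Big[\int_0^T\!\!\int_U\big(r(t,X_t,\mu_t,u)-\lambda\ln\pi_t(u;X_t)-\beta\ell_t(u)\big)\pi_t(u;X_t)\,du\,dt+g(X_T,\mu_T)\Big].$$

**Admissible policies.** A policy is admissible if (2.1) has a unique strong solution and
$$\mathbb E\int_0^T\!\!\int_U\big(|u|^2+|\ln\pi_t(u;X_t)|+\beta|\ell_t(u)|\big)\pi_t(u;X_t)\,du\,dt<\infty .$$
Square integrability of the action is implicit in the verification argument of [8]. In the games below it gives $\mathbb E\sup_t|X_t|^2<\infty$, and the stochastic integrals in our uses of Itô's formula are then martingales.

**Definition (NE for MFG).** A triple $(\pi,\mu,\alpha)$ is an NE if $\pi$ maximizes $J(\cdot\,|\,\mu,\alpha)$ among admissible policies, $\alpha=\pi$, and $\mu_t$ is the law of $X_t$ under $\pi$ for all $t$. We identify two NE if their flows coincide and their policies agree $dt\,\mu_t(dx)\,du$-a.e.

**Notation.** We write $\nabla$ for derivatives in $x$, $a:M=\operatorname{tr}(aM)$, and $\mathrm{KL}$ for relative entropy. The Gaussian density with mean $m$ and covariance $\Sigma$ is $\mathcal N(\cdot\,|\,m,\Sigma)$. The constant $C$ may change from line to line.

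## 3 Equilibria of MFG with Enhanced Entropy

### 3.1 Linear-Quadratic Game

Let $m$ be the mean of $\mu$ and let $y=x-m$. Take $U=\mathbb R^k$ and
$$b=-Ay+Bu,\qquad a=\Gamma+\sum_j(F_jy+D_ju)(F_jy+D_ju)^\top,$$
$$r=-\tfrac12y^\top Qy-\tfrac12u^\top Ru,\qquad g=-\tfrac12y^\top\bar Qy. \tag{MFG-LQ}$$
The sum is finite, $\Gamma\succeq0$, and $Q,R,\bar Q$ are symmetric matrices of any sign. We assume that the state cannot be steered without noise:

**(H1)** For some $\kappa>0$, either $BB^\top\preceq\kappa\Gamma$, or $Buu^\top B^\top\preceq\kappa\,a(y,u)$ for all $(y,u)$.

The games of [8] have $d=k=1$, $\Gamma=F_1=R=0$ and $D_1=D>0$, so they satisfy (H1).

Set $N(P)=R+\sum_jD_j^\top PD_j$ and $G(P)=B^\top P+\sum_jD_j^\top PF_j$. Consider the following problem for a symmetric matrix $P_t$:
$$\begin{gathered}\dot P=A^\top P+PA-\sum_jF_j^\top PF_j-Q+(1+\rho)\,G^\top N^{-1}G,\\ P_T=\bar Q,\qquad N(P_t)\succ0\ \text{ for all }t\in[0,T].\end{gathered}\tag{3.1}$$

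**Theorem 1 (MFG-LQ).** *Assume (H1).*

*(i) An NE exists if and only if (3.1) has a solution.*

*(ii) In that case the NE is unique. Its mean state is $m^*=\mathbb E\xi$, and*
$$\pi^*_t(u;x)=\mathcal N\big(u\,|\,K_t(x-m^*),\Sigma_t\big),\qquad K=-(1+\rho)N^{-1}G,\quad\Sigma=(\lambda+\beta)N^{-1}. \tag{3.2}$$
*With $S_t=\operatorname{Cov}(X_t)$, the game value is $-\frac12\operatorname{tr}(P_0S_0)+\gamma_0$, where*
$$\gamma_t=\frac12\int_t^T\Big((\lambda+\beta)\ln\det(2\pi\Sigma)+\beta\operatorname{tr}(K^\top\Sigma^{-1}KS)-\operatorname{tr}(\Gamma P)\Big)ds .$$

*(iii) If all $F_j=0$, $Q,R\succeq0$, $\bar Q\succ0$ and $N(I)\succ0$, then (3.1) is solvable for all $T,\lambda,\beta$. In particular, each of the games (MFG-SE) and (MFG-EE) of [8] has exactly one NE.*

### 3.2 Nonlinear Game

We compare measures by the distance
$$\mathbf d(\mu,\mu')=\sup\Big\{\int\phi\,d(\mu-\mu'):\ \phi\in C^2,\ |\nabla\phi|\le1,\ |\nabla^2\phi|\le1\Big\}.$$

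**(H2)** The set $U$ is compact, and $a\succeq\delta I$ for some $\delta>0$. The functions $b,a,r,g$ are smooth in $x$. Each of their $x$-derivatives, including order zero, is bounded and is Lipschitz in $(t,\mu,u)$ uniformly in $x$.

This allows dependence on $\mu$ through its mean or through convolutions with smooth kernels. Let $\mathcal S$ be the class of functions on $[0,T]\times\mathbb R^d$ whose $x$-derivatives of every order $n\ge0$ are bounded and uniformly Lipschitz in $t$.

**Theorem 2 (Nonlinear MFG).** *Assume (H2). For all $T>0$, $\lambda>0$ and $\beta\ge0$ there is an NE $(\pi^*,\mu,\pi^*)$. More precisely, there is $V\in\mathcal S$ such that, with*
$$q=r+b\cdot\nabla V+\tfrac12a:\nabla^2V,\qquad \bar q_t(u)=\int q(t,x,u)\,\mu_t(dx),$$
*we have*
$$\partial_tV+\lambda\ln\int_Ue^{(q-\theta\bar q)/\lambda}du=0,\qquad V(T,\cdot)=g(\cdot,\mu_T),\qquad \pi^*\propto e^{(q-\theta\bar q)/\lambda}.$$

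### 3.3 Discussion

- In equilibrium, the cross-entropy charges each action the fraction $\theta$ of its average worth $\bar q$ to the population. In the LQ game this charge produces the factor $1+\rho$ in (3.1).
- For the model of [8], equation (3.1) reads $\dot P=(2A+(1+\rho)B^2/D^2)P-Q$, and (3.2) is the policy found there. The variance solves $\dot S=(-2A+(\rho^2-1)B^2/D^2)S+(\lambda+\beta)/P$. In the variance formula of [8] the factor $1+\rho$ also multiplies $A$, which appears to be a misprint.
- Theorem 2 cannot be extended to cover all LQ games, as Section 4 shows. We make no uniqueness claim for the nonlinear game.

### 3.4 Derivations and Proofs of Main Results

#### Proof of Theorem 1

In Steps 1–4, $(\pi,\mu,\pi)$ is an arbitrary NE, and $\mathfrak m=dt\,\mu_t(dx)$.

**Step 1 (the cross-entropy term is quadratic).** Suppose $\beta>0$. Let $\mathcal Q$ be the space of polynomials in $u$ of degree at most two. By Fubini's theorem, for $\mathfrak m$-a.e. $(t,x)$ the function
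$$\psi=\lambda\ln\pi_t(\cdot\,;x)+\beta\ell_t$$
is finite a.e. For such $(t,x)$, put $\omega=\pi\,(1+|u|^2+|\psi|)^{-2}$, which is positive a.e. Let $\psi^\perp$ be the component of $\psi$ orthogonal to $\mathcal Q$ in $L^2(\omega\,du)$.

The projection is computed from an invertible Gram matrix, so it is measurable in $(t,x)$. Hence $|\psi^\perp|\le\varkappa(t,x)(1+|u|^2+|\psi|)$ for a measurable $\varkappa\ge1$. Set $h=\omega\psi^\perp/(2\varkappa)$, and set $h=0$ wherever this is undefined. Then $|h|\le\pi/2$, and $h$ integrates to zero against every element of $\mathcal Q$.

For $|\varepsilon|\le1$, the policy $\pi+\varepsilon h$ has the same first two moments as $\pi$. It therefore has the same state equation and the same averaged reward $r^\pi$, and it is admissible. Optimality and dominated convergence give
$$0=\frac d{d\varepsilon}J(\pi+\varepsilon h)\Big|_{\varepsilon=0}=-\iint\psi h\,du\,d\mathfrak m=-\iint\frac{\omega\,(\psi^\perp)^2}{2\varkappa}\,du\,d\mathfrak m .$$
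Thus $\psi\in\mathcal Q$ for $\mathfrak m$-a.e. $(t,x)$.

For a.e. $t$, the coefficients of $\psi$ are $\mu_t$-integrable, because they are linear combinations of its values at finitely many generic points $u$. Since $\alpha=\pi$, we have $\int\psi\,d\mu_t=(\lambda+\beta)\ell_t$. Hence $\ell_t\in\mathcal Q$ for a.e. $t$.

**Step 2 (the policy is affine Gaussian).** Now let $\beta\ge0$. Let $u_t$ have conditional density $\pi_t(\cdot\,;X_t)$ given $X_t$. Put $\bar u_t=\mathbb Eu_t$, $Y_t=X_t-m_t$ and $S_t=\mathbb EY_tY_t^\top$. Then $\dot m=B\bar u$ and
$$\dot S=-AS-SA^\top+\mathbb E\big[Bu_tY_t^\top+Y_tu_t^\top B^\top+a(Y_t,u_t)\big].\tag{3.3}$$
By (H1), $\mathbb E[Bu_tu_t^\top B^\top]\preceq\kappa_t\,\mathbb E\,a(Y_t,u_t)$, where $\kappa_t=\kappa(1+\mathbb E|u_t|^2)$ is integrable in time. Young's inequality gives
$$\dot S\succeq-AS-SA^\top-\kappa_tS.$$
As $S_0\succ0$, it follows that $S_t\succeq C^{-1}I$ on $[0,T]$.

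Define
$$K_t=\mathbb E[u_tY_t^\top]S_t^{-1},\qquad\Sigma_t=\operatorname{Cov}(u_t-K_tY_t),\qquad\hat\pi_t(\cdot\,;x)=\mathcal N(\cdot\,|\,\bar u_t+K_ty,\Sigma_t).$$
Here $\bar u,K\in L^2(0,T)$ and $\Sigma\in L^1(0,T)$. Also $\Sigma_t\succ0$, because $u_t$ has a conditional density.

We check that $\hat\pi$ is admissible. We can write $a^{\hat\pi}=ZZ^\top$, with $Z$ affine in $y$ and with coefficients in $L^2(0,T)$. The map $Z\mapsto(ZZ^\top)^{1/2}$ is Lipschitz [1], so (2.1) has a unique strong solution under $\hat\pi$. Its mean is $m$. Its covariance solves the linear equation obtained from (3.3) by substituting
$$\mathbb Eu_tY_t^\top=KS,\qquad\mathbb Eu_tu_t^\top=\bar u\bar u^\top+KSK^\top+\Sigma,$$
and so equals $S$. The state-action pair thus has the same first two moments under $\pi$ and $\hat\pi$. The expectations of $r$, of $g$ and, by Step 1, of $\beta\ell_t$ agree under the two policies.

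For the Shannon entropies we have
$$\tfrac12\ln\det(2\pi e\Sigma_t)=-\mathbb E\ln\pi_t(u_t;X_t)+\mathbb E\,\mathrm{KL}\big(\pi_t(\cdot\,;X_t)\,|\,\hat\pi_t(\cdot\,;X_t)\big).\tag{3.4}$$
Together with $\ln\det\Sigma\le\operatorname{tr}\Sigma$, this gives $\ln\det\Sigma\in L^1$.

If $\beta>0$, Jensen's inequality gives $\int e^{\ell_t}du\le1$. Hence $\int\ell_t^+\hat\pi\,du\le1+\int\hat\pi|\ln\hat\pi|\,du$. So $\ell^+$ is integrable under $\hat\pi$, and so is $|\ell|$, since the expectations of $\ell_t$ agree. This proves admissibility.

By (3.4), $J(\hat\pi)-J(\pi)=\lambda\int\mathrm{KL}(\pi|\hat\pi)\,d\mathfrak m$. Optimality forces $\pi=\hat\pi$ a.e. Consequently
$$\ell_t(u)=\ln\mathcal N(u\,|\,\bar u_t,\Sigma_t)-\tfrac12\operatorname{tr}(K_t^\top\Sigma_t^{-1}K_tS_t).\tag{3.5}$$
Since $-\mathbb E\ell_t(u_t)=\frac12\ln\det(2\pi e\Sigma)+\operatorname{tr}(K^\top\Sigma^{-1}KS)$, we also obtain $\beta K^\top\Sigma^{-1}K\in L^1$.

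**Step 3 (first-order conditions).** For $v(t,y)=-\frac12y^\top P_ty-p_t\cdot y+\gamma_t$ with $v(T,\cdot)=g$, put
$$\mathcal G(t,y,u)=\partial_tv+\big(-Ay+B(u-\bar u_t)\big)\cdot\nabla v+\tfrac12a:\nabla^2v+r-\beta\ell_t(u).$$
For any admissible $\pi'$ with state $X'$ and $Y'=X'-m$, Itô's formula gives
$$J(\pi')=\mathbb Ev(0,Y_0)+\mathbb E\int_0^T\!\!\int\big(\mathcal G(t,Y'_t,u)-\lambda\ln\pi'_t(u;X'_t)\big)\pi'_t(u;X'_t)\,du\,dt.\tag{3.6}$$
Choose $v$ so that
$$\int(\mathcal G-\lambda\ln\hat\pi)\,\hat\pi\,du=0\quad\text{for a.e. $t$ and all $y$.}\tag{3.7}$$
This is a linear system of ordinary differential equations for $(P,p,\gamma)$. Its coefficients are integrable by Step 2, so it has an absolutely continuous solution. Write $N=N(P)$ and $G=G(P)$.

Perturb $(\bar u,K,\Sigma)$ by $\varepsilon$ times a bounded function supported where $|\bar u|+|K|+|\Sigma|+|\Sigma^{-1}|\le n$. For small $|\varepsilon|$, the resulting Gaussian policy is admissible. By (3.7), the inner integral in (3.6) equals $\varepsilon$ times a quadratic polynomial in $Y'_t$ with bounded coefficients, plus $O(\varepsilon^2)(1+|Y_t'|^2)$. The first two moments of $Y'$ are continuous in $\varepsilon$. So the derivative of $J$ at $\varepsilon=0$ may be computed with $Y$ in place of $Y'$.

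This derivative vanishes for every such perturbation and every $n$. Hence, for a.e. $t$, the triple $(\bar u,K,\Sigma)$ is a critical point of
$$\begin{aligned}(\bar u',K',\Sigma')\mapsto{}&-\tfrac12\bar u'^\top N\bar u'-\bar u'^\top B^\top p+\tfrac\beta2(\bar u'-\bar u)^\top\Sigma^{-1}(\bar u'-\bar u)-\operatorname{tr}(K'^\top GS)\\&-\tfrac12\operatorname{tr}\big((N-\beta\Sigma^{-1})(K'SK'^\top+\Sigma')\big)+\tfrac\lambda2\ln\det\Sigma'.\end{aligned}$$
As $S\succ0$, this means
$$N=(\lambda+\beta)\Sigma^{-1},\qquad K=-(1+\rho)N^{-1}G,\qquad N\bar u=-B^\top p.\tag{3.8}$$

By (3.5) and (3.8), $\mathcal G-\lambda\ln\hat\pi$ does not depend on $u$. By (3.7) it is zero. Evaluate it at $u=\bar u$. The terms quadratic in $y$ give the differential equation in (3.1) for a.e. $t$. The linear terms give
$$\dot p=\Big(A^\top+\sum_jF_j^\top PD_jN^{-1}B^\top\Big)p,\qquad p_T=0 .$$
Since $N^{-1}=\Sigma/(\lambda+\beta)\in L^1$, we obtain $p=0$. Hence $\bar u=0$ and $m\equiv m^*$.

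**Step 4 (nondegeneracy and uniqueness).** We know that $N_t\succ0$ for a.e. $t$, and must prove it for every $t$. Suppose that $N_{t_0}$ is singular.

If $t_0>0$, the equation gives $\dot P\succeq-CI$, so $P_t\preceq P_{t_0}+C(t_0-t)I$ for $t<t_0$. The least eigenvalue of $N_t$ is then at most $C(t_0-t)$. This contradicts $N^{-1}\in L^1$.

If $t_0=0$, let $\Pi$ be the orthogonal projection onto $\ker N_0$. Put $n_t=\operatorname{tr}(\Pi N_t\Pi)$ and $|z|_N^2=z^\top N_tz$. For a unit vector $y$, split $z=N^{-1}Gy$ into $z_0=\Pi z$ and $z_1=z-z_0$. For small $t$ we have $|z_1|\le C|z_1|_N$, so
$$|z|_N^2=z_0^\top Nz+z_1^\top Gy\le|z_0|_N|z|_N+C(|z|_N+|z_0|_N).$$
It follows that
$$y^\top G^\top N^{-1}Gy=|z|_N^2\le C(1+|z_0|_N^2)\le C(1+n_t|K_t|^2).$$
Thus $\dot n\le C(1+n|K|^2)$ and $n_0=0$. Since $K\in L^2$, Gronwall's lemma gives $n_t\le Ct$. This again contradicts $N^{-1}\in L^1$.

So $P$ solves (3.1). The vector field in (3.1) is locally Lipschitz on $\{N\succ0\}$, so $P$ is unique. Every equilibrium policy therefore agrees with (3.2) along its own state process. That process solves the Lipschitz equation (2.1) for $\pi^*$, so the flow is unique as well.

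**Step 5 (verification).** Conversely, let $P$ solve (3.1). Under (3.2) with $m\equiv m^*$, the state has constant mean $m^*$. Let $\mu$ be its flow and let $\alpha=\pi^*$. Then (3.5) holds with $\bar u=0$, and $\pi^*$ is admissible.

Take $v=-\frac12y^\top Py+\gamma_t$, with $\gamma$ as in the theorem. The computation after (3.8) gives $\mathcal G=\lambda\ln\pi^*$, the constant terms agreeing by the choice of $\gamma$. Now (3.6) reads
$$J(\pi')=\mathbb Ev(0,Y_0)-\lambda\,\mathbb E\int_0^T\mathrm{KL}(\pi'|\pi^*)\,dt.$$
This completes (i) and (ii).

For (iii), solve (3.1) in reversed time for as long as $P\succ0$. The trace satisfies $(\operatorname{tr}P)'\le C(1+\operatorname{tr}P)$, so $P$ stays bounded. Let $\sigma$ be its least eigenvalue. Then $N(P)\succeq\min(\sigma,1)N(I)$ and $G=B^\top P$, so for a.e. time
$$\sigma'\ge-C\sigma-C\sigma^2/\min(\sigma,1)\ge-C\sigma .$$
Thus $\sigma$ stays away from zero, and the solution extends to $[0,T]$. ∎

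#### Estimates for the nonlinear game

Let $\|\cdot\|_\gamma$ be the norm of $C_b^\gamma(\mathbb R^d)$, where from now on $\gamma>0$ is a sufficiently small exponent. We use four classical results. In them, $L$ is a uniformly elliptic linear operator in nondivergence form, with bounded coefficients and no zeroth-order term.

**(T1)** [10, §6.4]. Let $a^\omega\succeq\delta I$, $b^\omega$ and $f^\omega$ be bounded together with their first two $x$-derivatives, and Lipschitz in $t$, uniformly in $\omega$. For terminal data in $C^3_b$, the equation $\partial_tv+\sup_\omega(\frac12a^\omega:\nabla^2v+b^\omega\cdot\nabla v+f^\omega)=0$ has a solution in $C_b^{1+\gamma/2,\,2+\gamma}([0,T]\times\mathbb R^d)$.

**(T2)** [3, Theorems 6.6 and 8.1]. Let $\mathsf G(x,M)$ be convex and uniformly elliptic in $M$. Suppose that $\mathsf G(\cdot,0)$ is bounded and $|\mathsf G(x,M)-\mathsf G(x',M)|\le C|x-x'|(1+|M|)$. If $\mathsf G(x,\nabla^2v)=f$ on $\mathbb R^d$, then $\|v\|_{2+\gamma}\le C'(1+|v|_\infty+\|f\|_\gamma)$.

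**(T3)** [12]. Let $(\partial_t+L)v=0$ in $Z=[t,t+\varrho^2)\times B_{2\varrho}(x)$, with $\varrho^2\le T$. Then $|v(t,x')-v(t,x)|\le C(|x'-x|/\varrho)^\gamma\operatorname{osc}_Zv$ for $|x'-x|\le\varrho$. The constants do not depend on the smoothness of the coefficients.

**(T4)** [11]. Let the coefficients of $L$ be measurable in $t$ and bounded in $C_b^\gamma(\mathbb R^d)$ uniformly in $t$. The bounded solution of $(\partial_t+L)v=f$ satisfies $\sup_t\|v(t)\|_{2+\gamma}\le C(\|v(T)\|_{2+\gamma}+\sup_t\|f(t)\|_\gamma)$.

Since $b$ and $a$ are bounded, Itô's formula provides $C_0$ such that the flow of laws of every solution of (2.1) lies in
$$\mathcal M=\Big\{\mu:\ \int|x|^2d\mu_t\le C_0,\quad\mathbf d(\mu_t,\mu_s)\le C_0|t-s|\Big\}.$$

Fix $\mu\in\mathcal M$ and a Lipschitz map $c:[0,T]\to C(U)$, which represents a charge on actions. Let
$$\|c\|=\sup_t|c_t|_\infty+\operatorname{Var}(c),$$
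where $\operatorname{Var}$ is the total variation in time for the norm of $C(U)$. With the coefficients evaluated along $\mu$, define
$$\begin{aligned}H(t,x,p,M)&=\lambda\ln\int_U\exp\Big(\frac{r-c_t+b\cdot p+\frac12a:M}{\lambda}\Big)du\\&=\sup_\varpi\int_U\big(r-c_t+b\cdot p+\tfrac12a:M-\lambda\ln\varpi\big)\varpi\,du,\end{aligned}$$
where $\varpi$ ranges over densities on $U$. Consider
$$\partial_tV+H(t,x,\nabla V,\nabla^2V)=0,\qquad V(T,\cdot)=g(\cdot,\mu_T).\tag{3.9}$$
Given $V$, define $q$ as in Theorem 2, and put
$$\pi\propto e^{(q-c)/\lambda},\qquad L=b^\pi\cdot\nabla+\tfrac12a^\pi:\nabla^2,\qquad w=1+|\nabla^2V|.$$
Below, $C$ does not depend on $c$ or on $\mu\in\mathcal M$.

**Lemma 3.** *Equation (3.9) has a unique solution $V\in\mathcal S$, and:*

*(a) $|\nabla V|\le C$ and $\nabla^2V\succeq-CI$;*

*(b) $|V|+w\le C(1+\|c\|)$;*

*(c) if $\|c\|\le\Lambda$, then $|\nabla^nV|\le C_{n,\Lambda}$ for every $n$, regardless of the Lipschitz constant of $c$.*

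*Proof.* Uniqueness follows from the maximum principle. For existence, first restrict the supremum in $H$ to densities with $\int\varpi\ln\varpi\le n_0$. Take $n_0$ large enough to include the uniform density. By (T1), the restricted equation has a classical solution $V$. It is the value function of the corresponding control problem, and $|V|\le C(1+\|c\|)$.

*(a)* Fix a progressively measurable control $\varpi_t$. The charge and the entropy do not depend on the starting point $x$. The coefficients $\int b\varpi_t\,du$ and $(\int a\varpi_t\,du)^{1/2}$ have uniformly bounded $x$-derivatives. By the moment bounds for the derivatives of the stochastic flow, the payoff of this control has first and second $x$-derivatives bounded by $C$. Taking the supremum over controls gives (a).

*(b)* Put $z=\partial_tV$. Testing the supremum in $H$ with the uniform density, and using (a) and $a\succeq\delta I$, we get
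$$|w(t)|_\infty\le C(1+\|c\|+|z(t)|_\infty).\tag{3.10}$$
Along $V(s,\cdot)$, replacing $H(s,\cdot)$ by $H(s-h,\cdot)$ changes its value by at most $|c_s-c_{s-h}|_\infty+Ch|w(s)|_\infty$. Compare $V(t,\cdot)$ with $V(t-h,\cdot)$ by the maximum principle, divide by $h$, and let $h\downarrow0$. This gives
$$|z(t)|_\infty\le|z(T)|_\infty+\operatorname{Var}(c)+C\int_t^T|w(s)|_\infty\,ds .$$
As $|z(T)|_\infty\le C(1+\|c\|)$, estimate (3.10) and Gronwall's lemma prove (b).

These bounds do not depend on $n_0$, and they bound the unrestricted maximizer $\pi$. So $V$ solves (3.9) itself once $n_0$ is large.

*(c)* Apply (T4) to difference quotients of $V$ in $x$, and then to those of its successive derivatives. Every $x$-derivative of $V$ is thereby bounded in terms of $\Lambda$ and $\sup_t\|V(t)\|_{2+\gamma}$. By the equation, $V$ and $z$ belong to $\mathcal S$. It remains to bound $\sup_t\|V(t)\|_{2+\gamma}$ in terms of $\Lambda$.

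At a fixed time, (T2) applies with $\mathsf G(x,M)=H(t,x,\nabla V(t,x),M)$. By (a) and (b),
$$\|V(t)\|_{2+\gamma}\le C_\Lambda(1+\|z(t)\|_\gamma).\tag{3.11}$$
Differentiating (3.9) in time gives $(\partial_t+L)z=-f$ for a.e. $t$, where
$$f=\lim_{h\to0}\frac1h\int_U\big(\delta_hr-\delta_hc+\delta_hb\cdot\nabla V+\tfrac12\delta_ha:\nabla^2V\big)\pi\,du$$
and $\delta_h$ is the increment from $t$ to $t+h$. Let $|\dot c|_t$ be the metric speed of $c$, so that $\int_0^T|\dot c|_t\,dt=\operatorname{Var}(c)$. Both $\nabla^2V$ and $\pi$ are bounded by $C_\Lambda$, and their $C^\gamma$ norms in $x$ are at most $C_\Lambda(1+\|V(t)\|_{2+\gamma})$. With (3.11), this yields
$$\|f(t)\|_\gamma\le C_\Lambda(1+|\dot c|_t)(1+\|z(t)\|_\gamma).$$

Let $\mathsf P_{t,s}$ be the transition operator of the diffusion generated by $L$. We claim that $\|\mathsf P_{t,s}\phi\|_\gamma\le C\|\phi\|_\gamma$. With $\varrho=\sqrt{s-t}$, boundedness of the coefficients gives
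$$|\mathsf P_{t',s}\phi(x')-\phi(x)|\le C\|\phi\|_\gamma(\varrho+|x'-x|)^\gamma,\qquad t\le t'\le s .$$
This proves the Hölder bound when $|x'-x|\ge\varrho$. It also bounds the oscillation in (T3) by $C\|\phi\|_\gamma\varrho^\gamma$, which settles the case $|x'-x|<\varrho$.

Finally, $z(t)=\mathsf P_{t,T}z(T)+\int_t^T\mathsf P_{t,s}f(s)\,ds$, so
$$\|z(t)\|_\gamma\le C_\Lambda+C_\Lambda\int_t^T(1+|\dot c|_s)(1+\|z(s)\|_\gamma)\,ds .$$
Gronwall's lemma and (3.11) finish the proof. ∎

The coefficients of (2.1) under $\pi$ are Lipschitz in $x$. Let $X$ be its solution, and put $\bar q_t(u)=\mathbb E\,q(t,X_t,u)$. The next estimate is what removes any need for a small $\beta$ or a short horizon.

**Lemma 4.** *There is $C_*$, independent of $c$ and $\mu$, such that*
$$\|\bar q\|\le\tfrac12\|c\|+C_* .$$
*If $\|c\|\le\Lambda$, then $\bar q$ is Lipschitz in $(t,u)$ with a constant depending only on $\Lambda$ and the data.*

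*Proof.* **Step 1 (differentiating the equation).** The charge does not depend on $x$. Differentiating (3.9) twice therefore gives
$$\partial_t\nabla V+\int\nabla q\,\pi\,du=0,\qquad\partial_t\nabla^2V+\int\nabla^2q\,\pi\,du+\Theta=0,$$
where $\Theta=\lambda^{-1}\operatorname{Cov}_\pi(\nabla q)\succeq0$. Expanding the derivatives of $q$ and using Lemma 3(a), we get
$$|(\partial_t+L)\nabla V|\le Cw,\qquad|(\partial_t+L)\nabla^2V+\Theta|\le C(w+|\nabla^3V|).\tag{3.12}$$
Since $\mu\in\mathcal M$, the functions $r,b,a$ are $C$-Lipschitz in time along $\mu$. The product rule then gives $|(\partial_t+L)q(\cdot,\cdot,u)|\le C(w+|\nabla^3V|+\operatorname{tr}\Theta)$, uniformly in $u$. By Itô's formula,
$$|\bar q_t-\bar q_s|_\infty\le C\int_s^t\mathbb E\big(w+|\nabla^3V|+\operatorname{tr}\Theta\big)(\tau,X_\tau)\,d\tau .\tag{3.13}$$
With Lemma 3(c) and (H2), this proves the Lipschitz assertion.

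**Step 2 (a forward estimate).** Let $\mathcal E$ consist of the vectors $e_i$ and $(e_i+e_j)/\sqrt2$ for $i<j$. For $e\in\mathcal E$, put
$$w_e=\Delta V+\partial_{ee}V+C_1 .$$
By Lemma 3(a), we can fix $C_1$ so that every $w_e$, and also $\Delta V+C_1$, lies between $C^{-1}w$ and $Cw$.

The linear forms $M\mapsto\operatorname{tr}M+e^\top Me$, $e\in\mathcal E$, determine a symmetric matrix $M$. Indeed, their sum over the $e_i$ is $(d+1)\operatorname{tr}M$, after which each entry can be read off. Hence $\sum_e|\nabla w_e|^2\ge C^{-1}|\nabla^3V|^2$.

Set $\Phi=\sum_e\sqrt{w_e}$. By (3.12) and $\Theta\succeq0$,
$$(\partial_t+L)\Phi\le\sum_e\Big(\frac{-\operatorname{tr}\Theta+C(w+|\nabla^3V|)}{2w_e^{1/2}}-\frac{\delta|\nabla w_e|^2}{8w_e^{3/2}}\Big).$$
Young's inequality absorbs the term linear in $|\nabla^3V|$, leaving
$$(\partial_t+L)\Phi\le C\Phi-\frac1C\Big(\frac{\operatorname{tr}\Theta}{w^{1/2}}+\frac{|\nabla^3V|^2}{w^{3/2}}\Big).$$
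Apply Itô's formula along $X$ and Gronwall's lemma forward in time:
$$\mathbb E\int_0^Tw^{-1/2}\Big(w+\operatorname{tr}\Theta+\frac{|\nabla^3V|^2}{w}\Big)(t,X_t)\,dt\le C\int w(0,x)^{1/2}\,\nu(dx).$$
Let $\bar w=\sup w$, and note that $2|\nabla^3V|\le w+|\nabla^3V|^2/w$. Combining the last display with (3.13), the bound $|\bar q_T|_\infty\le C$ and Jensen's inequality, we obtain
$$\|\bar q\|\le C\Big(\bar w\int w(0,x)\,\nu(dx)\Big)^{1/2}.\tag{3.14}$$

**Step 3 (the initial term).** Given $\eta>0$, choose a nonnegative $\chi\in C_c^\infty(\mathbb R^d)$ within $\eta$ of the density of $\nu$ in $L^1$. Integration by parts and $|\nabla V|\le C$ give
$$\int w(0,x)\,\nu(dx)\le\eta\bar w+C\int(\Delta V(0,x)+C_1)\,\chi(x)\,dx\le\eta\bar w+C_\eta .$$
So (3.14) yields $\|\bar q\|\le C\sqrt\eta\,\bar w+C_\eta'$, with $C$ independent of $\eta$. By Lemma 3(b), $\bar w\le C(1+\|c\|)$. It remains to take $\eta$ small. ∎

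#### Proof of Theorem 2

**Finding a fixed point.** Let $\Lambda=2C_*$, and let $\Lambda'$ be the corresponding Lipschitz constant in Lemma 4. Put
$$\mathcal C=\{c:\ \|c\|\le\Lambda,\ c\text{ is $\Lambda'$-Lipschitz on }[0,T]\times U\}.$$
This set is convex. It is compact in the uniform norm, by the Arzelà–Ascoli theorem and lower semicontinuity of the variation.

The set $\mathcal M$ is convex. It is compact for the distance $\sup_t\mathbf d$, which comes from a norm. This follows again from Arzelà–Ascoli, since $\mathbf d\le W_1$ and a closed ball of second moments is $W_1$-compact.

Define
$$\mathcal T(c,\mu)=\big(\theta\bar q,\ (\operatorname{Law}X_t)_{t\le T}\big).$$
By Lemma 4 and $0\le\theta<1$, the map $\mathcal T$ sends $\mathcal C\times\mathcal M$ into itself.

To check continuity, let $(c^n,\mu^n)\to(c,\mu)$. The maximum principle and Lemma 3(a), (b) give $V^n\to V$ uniformly. Interpolating with Lemma 3(c), we see that the first two $x$-derivatives converge uniformly, and hence so do $q^n$ and $\pi^n$. The coefficients of (2.1) then converge uniformly and are uniformly Lipschitz in $x$. Thus $\sup_t\mathbb E|X^n_t-X_t|^2\to0$, and both components of $\mathcal T$ converge.

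Schauder's theorem now gives $(c,\mu)$ with $c=\theta\bar q$ and $\mu_t=\operatorname{Law}X_t$.

**Verification argument.** Let $\pi^*=\alpha$ be the policy at this fixed point. By (3.9),
$$\lambda\ln\pi^*=q-c+\partial_tV.$$
This function is bounded, so $\pi^*$ is admissible. Integrating it against $\mu_t$ and using $\rho(1-\theta)=\theta$, we get
$$\beta\ell_t(u)=c_t(u)+\zeta_t,\qquad\zeta_t=\rho\int\partial_tV(t,x)\,\mu_t(dx).$$
For any admissible $\pi'$ with state $X'$, Itô's formula applied to $V(t,X'_t)$ gives
$$J(\pi'\,|\,\mu,\alpha)=\int V(0,x)\,\nu(dx)-\int_0^T\zeta_t\,dt-\lambda\,\mathbb E\int_0^T\mathrm{KL}\big(\pi'_t(\cdot\,;X_t')\,|\,\pi^*_t(\cdot\,;X'_t)\big)\,dt .$$
Hence $\pi^*$ is optimal, and $(\pi^*,\mu,\pi^*)$ is an NE. ∎

## 4 Example

We show that the cross-entropy alone can destroy existence. In (MFG-LQ), take $d=k=2$, a single index $j$, and
$$A=B=Q=R=0,\qquad\Gamma=D_1=I,\qquad F_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\bar Q=\begin{pmatrix}1&0\\0&2\end{pmatrix}.$$
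The diffusion is nondegenerate, the terminal reward is strictly concave, and (H1) holds. Here $N=P$ and $G=PF_1$, so (3.1) becomes $\dot P=\rho F_1PF_1$. With $s=\rho(T-t)$, its solution is
$$P_t=\operatorname{diag}(\cosh s-2\sinh s,\ 2\cosh s-\sinh s).$$
This matrix is positive definite exactly when $\tanh s<\frac12$. By Theorem 1, the game has exactly one NE if
$$\lambda_{CE}\,T<\tfrac12\ln 3\cdot\lambda_{SE},$$
and otherwise it has no NE, Gaussian or not. So the conclusion of Theorem 2 can fail when the action space and the data are unbounded.
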